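# How many maps can a spatial additive model separate?

Claude

*Autonomous unpublished manuscript*

**Summary.** The covariates of a spatial regression are usually maps, so the design lies on the image of a two-dimensional region. The eigenvalue conditions used in the theory of additive models then fail, and we determine the rate at which they fail. For $J$ independent Gaussian maps of smoothness $\nu$ on a fixed two-dimensional domain, the variance inflation factor of one map, after additive adjustment for the others, is $J^{2\nu/D+o(1)}$. Here $D=2-\min(\nu,1)$ is the dimension of the contours of a map. The result holds for every $\nu>0$. We deduce the minimax boundary for component selection from $n$ sites with spatially dependent errors, up to factors $n^{o(1)}$ and over an explicit range of $J$. For differentiable maps and components of moderate smoothness, effects of fixed size can be selected among up to $n^{1/(2\nu)+o(1)}$ maps and no more, whatever weights or penalties are used.

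*Keywords*: Additive models; Concurvity; Fixed domain asymptotics; Gaussian random fields; Minimax rate; Variable selection

## 1. Introduction

A spatial regression is often fitted to learn which of several mapped quantities affect a response. Additive models allow each effect to be non-linear. Nandy *et al.* (2017) proposed a spatially weighted adaptive group lasso for such models. They proved selection consistency on an increasing domain with a bounded number of non-zero components, and they left open the true rates and the best tuning.

Their analysis places the spatial structure in the errors. The covariates enter through an eigenvalue bound of the kind used for independent observations. In applications, including theirs, the covariates are maps of quantities such as pollution or poverty. Non-linear functions of a few maps may then nearly reproduce another map. This is called concurvity (Buja *et al.*, 1989), and its effects in spatial epidemiology were documented by Ramsay *et al.* (2003).

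The standard theory excludes severe concurvity. It assumes a joint density bounded away from zero, a product design or a compatibility condition (Stone, 1985; Meier *et al.*, 2009; Raskutti *et al.*, 2012). Under uniform density bounds, Ferrere *et al.* (2026) recovered nearly $n^{2\beta/(2\beta+1)}$ components of smoothness $\beta$. For Gaussian covariates, Guo and Zhang (2022) proved that non-linear transformations cannot worsen the population eigenvalues. Their statement averages over realizations, whereas a spatial study sees one realization of each map.

For a single covariate observed on a fixed domain, estimability is governed by its smoothness relative to that of the error field (Bolin and Wallin, 2024; Datta and Stein, 2025; Huang, 2026). Those results do not measure the interference among many additive components. Phillips (1998) described the corresponding linear phenomenon in time series, where one Brownian path is represented by many independent ones.

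The question also belongs to the theory of superpositions. Sums $\sum_{j\le5}h_j\{X_j(s)\}$ represent every continuous function on a square if the continuous functions $X_j$ are suitably chosen (Kolmogorov, 1957). No finite family of continuously differentiable $X_j$ has this property (Vitushkin and Henkin, 1967). For linear $X_j$, sharp approximation rates are known (Maiorov, 1999; Geuchen *et al.*, 2024), by arguments based on polynomials. For $J$ smooth functions with pairwise transverse gradients, Bol's bound limits the space of exact additive relations to dimension $(J-1)(J-2)/2$ (Pereira and Pirio, 2015). Statistical questions require control of approximate relations, for curved or fractal contours with many tangencies.

We show that $J$ Gaussian maps can imitate any pattern down to the spatial scale $J^{-1/D}$, and almost no pattern below it. To our knowledge, neither half of this statement was known. Together they give the rate of concurvity and the minimax selection boundary. The boundary has one term due to the error field and one due to concurvity. Once $J$ is large enough, the dependence of the errors no longer affects its exponent.

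Section 2 describes the model and a selection rule. Section 3 states the results, Section 4 specializes them to Matérn covariates and Section 5 discusses their limits. The theorems are proved in Appendix A and the lemmas in Appendix B.

## 2. Method for selecting components when the covariates are maps

The domain is the unit square with periodic boundary, $\mathbb T=\mathbb R^2/\mathbb Z^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T)$. For $k\in\mathbb Z^2$ let $e_k(s)=\exp(2\pi ik\cdot s)$ and $[k]=\max(1,|k|)$. The Sobolev norms are given by $\|u\|_{H^r}^2=\sum_k[k]^{2r}|\langle u,e_k\rangle|^2$. The projection onto the frequencies $|k|\le K$ is $\Pi_K$, and $\Pi_K^\perp=I-\Pi_K$.

The maps $X_1,\dots,X_J$ are known on all of $\mathbb T$. We observe
$$Y_i=\mu+\sum_{j=1}^Jf_j\{X_j(s_i)\}+Z(s_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
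where $Z$ is an unobserved error field of smoothness $\alpha$ and the $\varepsilon_i$ are measurement errors. The aim is to find $S=\{j:f_j\not\equiv0\}$.

For $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$, let $|f|_\beta$ be the largest of $\|f'\|_\infty,\dots,\|f^{(\ell)}\|_\infty$ and the Hölder constant of $f^{(\ell)}$ of order $\beta-\ell$. Thus $|f|_1$ is the Lipschitz constant. We measure an effect by its steepest slope,
$$\operatorname{sl}_j(f)=\max_s|f'\{X_j(s)\}|.$$
Fix $\beta>1$ and $0<k_0\le\frac12$. For $0<\delta\le\frac14$, the class $\mathcal F(\delta)$ consists of the $(f_1,\dots,f_J)$ such that
$$\frac1J\sum_j|f_j|_\beta\le1,\qquad \operatorname{sl}_j(f_j)\ge\max(\delta,\,k_0|f_j|_\beta)\quad(j\in S).\tag{2}$$
An active component therefore has size at least $\delta$, and its shape stays in a fixed Hölder ball after rescaling. No sparsity is assumed.

For an integer $M$, divide $\mathbb T$ into $M$ bands of equal area according to the value of $X_j$. Let $V_j$ be the space of functions that are constant on each band, and $P_j$ the projection onto $V_j$. For $M=\infty$, let $V_j$ consist of all square-integrable functions of $X_j$. The rule uses $M=n^4$ and $K=n^{1/(2\alpha+2)}$.

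*Step 1: contrasts.* Let $N_j$ be the sum of the range of $\Pi_K$ and the spaces $V_l$, $l\ne j$. Take a grid in the range of $X_j$ with spacing $(k_0/2)^{1/\min(\beta-1,1)}$. For each grid point $x$ and each sign, project the convex set
$$\{g(X_j):|g|_\beta\le1,\ \pm g'(x)\ge k_0/2\}\tag{3}$$
onto $N_j^\perp$. Let $v$ be the element of least norm in the closure of this projection. If $v\neq0$, call $\phi=v/\|v\|$ a contrast for $j$.

*Step 2: estimation.* Divide $\mathbb T$ into $\lfloor\sqrt n/\log n\rfloor^2$ equal squares. Let $\hat G$ equal, on each square, the average response there in the first half of the sample (zero if there is none). Split the second half into $\lceil\log^2n\rceil$ nearly equal blocks. Define $T(\phi)$ as $\langle\phi,\hat G\rangle$ plus the median of the block averages of $\phi(s_i)\{Y_i-\hat G(s_i)\}$.

*Step 3: selection.* Put $j$ in $\hat S$ if $T(\phi)>n^{-1/2}\log^2n$ for some contrast $\phi$ for $j$.

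Separating convex hypotheses by linear statistics and taking medians of means are standard devices (Goldenshluger *et al.*, 2015; Lugosi and Mendelson, 2019). The difficulty is to find the size of $\|v\|$.

## 3. Main theoretical results

A centred real stationary Gaussian field *has smoothness $\nu$* if its covariance function is $\sum_k\lambda_ke_k(h)$ with
$$c_1[k]^{-2\nu-2}\le\lambda_k\le c_2[k]^{-2\nu-2},$$
where $c_1,c_2>0$ are fixed. Put
$$\nu_0=\min(\nu,1),\qquad D=2-\nu_0.$$

*Assumption 1.* The fields $X_1,\dots,X_J$ are independent and have smoothness $\nu>0$.

This covers periodic Matérn fields, whose ranges and anisotropies may differ within fixed bounds. The covariates are independent at every site, so there is no concurvity at the population level. The number $D$ is the Hausdorff dimension of the contours (Adler, 1981), although the proofs do not use this fact.

**Theorem 1.** Suppose that assumption 1 holds and let $J\to\infty$.

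(a) Fix $0<\alpha<\nu$, $\beta\ge1$ and $\eta>0$, and put $b=\max\{\nu,\nu_0(\beta+\frac12)\}$. With probability tending to 1, for every real $u\in H^\alpha$ there are smooth functions $h_j$ with
$$\Big\|u-\sum_jh_j(X_j)\Big\|\le J^{-\alpha/D+\eta}\|u\|_{H^\alpha},\qquad\Big(\sum_j|h_j|_\beta^2\Big)^{1/2}\le J^{(b-\alpha)/D+\eta}\|u\|_{H^\alpha}.$$

(b) Let $Z$ be independent of the covariates, with smoothness $0<\alpha\le\nu$. For every fixed $A\ge\nu+2$,
$$\inf_{|h_j|_1\le J^A}\Big\|Z-\sum_{j=1}^Jh_j(X_j)\Big\|=J^{-\alpha/D+o_p(1)}.\tag{4}$$
If $\nu<1$, the same holds with the infimum taken over all square-integrable $h_j(X_j)$.

Part (a) gives the rate of spurious fit: irrelevant maps explain any sufficiently regular surface. Part (b) shows that the exponent is exact. With $\alpha=\nu$, it says that the additive regression of one covariate on the others has $1-R^2=J^{-2\nu/D+o_p(1)}$.

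The next theorem shows that the same rate separates non-linear components, uniformly over covariates and shapes. It takes the place of the usual compatibility condition.

**Theorem 2.** Suppose that assumption 1 holds and $\beta>\max(1,\nu/2)$. Fix $A,\eta>0$. With probability tending to 1,
$$\Big\|g(X_j)-\sum_{l\ne j}h_l(X_l)\Big\|\ge J^{-\nu/D-\eta}$$
for all $j\le J$, all $g$ with $|g|_\beta\le1$ and $\operatorname{sl}_j(g)\ge k_0$, and all $h_l$ with $|h_l|_1\le J^A$.

We now return to model (1).

*Assumption 2.*

(a) The sites are independent and uniform on $\mathbb T$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ with fixed $\sigma>0$.

(b) The field $Z$ has smoothness $\alpha>\max(0,\nu-1)$, or else $Z=0$ and $\alpha=\infty$. The sites, the $\varepsilon_i$, $Z$ and the covariates are mutually independent.

(c) $\beta>\max(1,\nu/2)$, and $J=\lfloor n^\kappa\rfloor$ for a fixed $\kappa>0$.

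The maps are observed, so we condition on them. The risk of a rule $\tilde S$ is
$$\mathcal R(\tilde S,\delta)=\sup_{\mu\in\mathbb R,\ f\in\mathcal F(\delta)}\mathbb P(\tilde S\ne S\mid X_1,\dots,X_J).$$
Define
$$\delta_n^*=n^{-1/2}\max\big\{J^{\nu/D},\ n^{\nu/(2\alpha+2)}\big\}.\tag{5}$$

**Theorem 3.** Suppose that assumptions 1 and 2 hold, and fix $\eta>0$.

(a) If $\kappa<\nu_0/2$ and $\delta\ge n^\eta\delta_n^*$, the rule of Section 2 satisfies $\mathcal R(\hat S,\delta)=o_p(1)$.

(b) If $\kappa\{\nu_0(2\beta+1)/D-1\}\le1$ and $\delta\le n^{-\eta}\delta_n^*$, then $\inf_{\tilde S}\mathcal R(\tilde S,\delta)\ge\frac12-o_p(1)$. The infimum includes rules that know all the covariance functions.

Both conditions on $\kappa$ hold if $\kappa\le\nu_0/(2\beta)$. For $\nu\ge1$, the condition in (a) follows from $n^\eta\delta_n^*\le\delta\le\frac14$, and the condition in (b) is $\kappa\le1/(2\beta)$. When $\beta<\nu$, the theorem therefore covers the entire range in which selection is possible.

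**Corollary 1.** Suppose in addition that $\beta<\nu$ and that $\delta$ is fixed. Uniformly consistent selection is possible if $\kappa<1/(2\nu)$ and impossible if $\kappa>1/(2\nu)$.

### 3.1. Consequences for spatial weights and penalties

The two terms in (5) correspond to two spatial frequencies. The error field hides the variation of a covariate below frequency $n^{1/(2\alpha+2)}$. The other components hide it below frequency $J^{1/D}$. Only the variation above both frequencies is informative.

If $J\ge n^{D/(2\alpha+2)}$, the boundary is the same as with independent errors. By theorem 3(b), no weight matrix or penalty parameter can improve its exponent. The rule that attains the exponent uses $\alpha$, $\beta$ and $k_0$. It does not use $\nu$, $\sigma$, $\delta$ or any further information about the covariances.

## 4. Illustration for Matérn covariates

Table 1 evaluates the exponents for common smoothness values, ignoring subpolynomial factors. The bound for linear adjustment follows from lemma 5 below, applied to a space of dimension at most $J$. The last column is corollary 1, which requires $\nu>1$.

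**Table 1.** Variance inflation factors and the largest number of maps among which effects of fixed size can be selected

| $\nu$ | $D$ | Linear adjustment (at most) | Additive adjustment | Largest $J$ |
|---|---|---|---|---|
| 1/2 | 3/2 | $J^{1/2}$ | $J^{2/3}$ | not determined |
| 1 | 1 | $J$ | $J^2$ | not determined |
| 3/2 | 1 | $J^{3/2}$ | $J^3$ | $n^{1/3}$ |
| 5/2 | 1 | $J^{5/2}$ | $J^5$ | $n^{1/5}$ |

For $\nu=5/2$ and $\beta=2$ the limit is $n^{1/5}$ maps. Under uniform bounds on a joint density, nearly $n^{4/5}$ twice differentiable components can be recovered.

## 5. Discussion

On a fixed domain, the information about an additive component depends on the number of competing maps, their smoothness and the dimension of their contours. The loss occurs even when the maps are mutually independent, so population correlations do not reveal it.

The results determine exponents, and leave constants and logarithmic factors open. They concern a periodic two-dimensional domain and are complementary to increasing domain theory. We have not found the boundary outside the ranges of $\kappa$ in theorem 3. If at most $q$ of a much larger number of candidates are active, the lower bound holds with $q$ in place of $J$. A matching upper bound for that sparse problem remains open.

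## Appendix A: Proofs of theorems

Constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $J$ or $j$. Statements are for sufficiently large $J$. We use two standard facts about a field $X$ of smoothness $\nu$ (Bogachev, 1998).

**(G1)** For non-integer $0<r<\nu$, $\mathbb P(\|X\|_{C^r}>t)\le Ce^{-ct^2}$ and $\mathbb P(\|X\|_{C^r}\le t)\ge c(t)>0$. By Anderson's inequality, these bounds also hold for centred Gaussian fields with a smaller covariance operator.

**(G2)** The Cameron–Martin norm of $X$ is equivalent to the $H^{\nu+1}$ norm. Suppose that $\|\sum a_i\psi_i\|_{H^{\nu+1}}^2\lesssim\sum a_i^2$ for all $(a_i)$. Then a constant multiple of $\sum\psi_i\otimes\psi_i$ is dominated by the covariance of $X$. We may therefore write $X=U+c\sum\zeta_i\psi_i$, where the $\zeta_i$ are independent standard normal variables, independent of $U$.

Fix a smooth $\psi$ supported in the open disc of radius $\frac12$, with $\psi(0)=1$. Fact (G2) applies to any disjointly supported family $\rho^\nu\psi\{(\cdot-z)/\rho\}$ with a common $\rho\le1$. To see this, compute the Sobolev norms of integer order by scaling and interpolate. For an integer $L$, let $\mathcal B_L$ be the span of the $L^2$ functions $\psi\{L(\cdot-z)\}$, where $z$ runs over the centres of the cells of an $L\times L$ grid. We write $P_V$ for the projection onto the closure of a space $V$.

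The first lemma supplies functions of one map at each spatial frequency.

**Lemma 1.** Fix $\eta>0$ and a non-integer $r\in(0,\nu)$, with $r>1$ if $\nu>1$. Put $D_r=1$ if $\nu>1$ and $D_r=D+3(\nu-r)$ otherwise. There are linear maps $A_R$ from fixed Hilbert spaces into $L^2(\mathbb T)$, depending on $X$ and indexed by $R=1,2,4,\ldots\le J$, with the following properties.

(a) $A_R\theta=f(X)$ for a smooth $f$ with $|f|_\beta\lesssim R^{\nu_0(\beta+1/2)}\|\theta\|$.

(b) $\|A_R\|\le J^\eta$, and $\|\Pi_K^\perp A_R\|\le J^\eta(R/K)^r$ for $K\ge R$.

(c) $\mathbb EA_RA_R^*$ is diagonal in the Fourier basis. For each $|k|\le J/2$ there is an $R$ with $R\asymp[k]$, $R<2[k]$ and $\mathbb E\|A_R^*e_k\|^2\gtrsim R^{-D_r}$.

The next three lemmas show that the additive space occupies only a small part of $\mathcal B_L$ when $L$ exceeds $J^{1/D}$, even though its dimension may be far larger than $L^2$.

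**Lemma 2.** Let $p_j(k)=\mathbb E\|P_je_k\|^2$. For finite $M$ and every $\eta>0$, $\sum_kp_j(k)^{2/D}\lesssim M^\eta$. If $\nu<1$ and $M=\infty$, then $\sum_kp_j(k)^\varrho\lesssim1$ for every $\varrho>2/D$.

**Lemma 3.** Let $\Pi$ be an orthogonal projection of finite rank and $V=\operatorname{ran}\Pi+\sum_jV_j$. Then $P_V\preceq Q+2\sum_j\Pi^\perp P_j\Pi^\perp$ for a projection $Q$ with
$$\operatorname{rank}Q\le\operatorname{rank}\Pi+4\sum_j\operatorname{tr}(P_j\Pi)+16\sum_{j\ne l}\|P_j\Pi^\perp P_l\|_{\rm HS}^2,$$
where HS denotes the Hilbert–Schmidt norm.

**Lemma 4.** Suppose that $M\le J^C$, or that $\nu<1$ and $M=\infty$. Let $K\ge1$, $\eta>0$ and $L=\lceil J^\eta\max(K,J^{1/D})\rceil$. There is a non-random real projection $\Pi\succeq\Pi_K$ such that $V=\operatorname{ran}\Pi+\sum_jV_j$ satisfies $\operatorname{tr}(P_VP_{\mathcal B_L})\le J^{-\eta/4}L^2$ with probability tending to 1.

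The last lemma converts this trace bound into a distance.

**Lemma 5.** Let $X$ have smoothness $\nu$, let $\beta>\max(1,\nu/2)$ and fix $c_0,\eta>0$. Suppose that $J^{1/2}\le L\le J^C$. Let $V$ be a non-random space that contains the constants and satisfies $\operatorname{tr}(P_VP_{\mathcal B_L})\le J^{-\eta}L^2$. With probability $1-o(1/J)$, uniformly in $V$,
$$\operatorname{dist}\{g(X),V\}\ge L^{-\nu}(\log J)^{-C}$$
for all $g$ with $|g|_\beta\le1$ and $\max_s|g'\{X(s)\}|\ge c_0$.

We also need a discretization bound. The intervals of values taken by $X_j$ on its $M$ bands have total length at most $2\|X_j\|_\infty$. Hence
$$\|(I-P_j)h(X_j)\|\le2|h|_1\|X_j\|_\infty M^{-1/2}.\tag{6}$$
By (G1), $\max_j\|X_j\|_{C^r}\le\log J$ with probability tending to 1.

### A.1. Proof of theorem 1

#### A.1.1. Part (a)

We compare a random feature operator with its mean, in the spirit of Bach (2017). Take $r\in(\alpha,\nu)$ as in lemma 1, and apply that lemma to each $X_j$ with a small $\eta'$. Let $L\le J^{1/D}/2$ be a power of 2 with $L\asymp J^{(1-4\eta')/D_r}$. Define
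$$B_j\theta=\sum_{R\le L}(L/R)^rA_{j,R}\theta_R,\qquad We_k=\max\{1,(L/[k])^{2r}\}e_k,$$
and put $E_j=W^{-1/2}B_jB_j^*W^{-1/2}$.

Summing lemma 1(b) over dyadic frequency shells gives
$$\|W^{-1/2}A_{j,R}\|^2\lesssim J^{2\eta'}(R/L)^{2r}\log J.$$
Hence $\|E_j\|\lesssim J^{2\eta'}\log^2J$. By lemma 1(c), $\sum_j\mathbb EE_j\succeq t\,\Pi_L$ with $t\asymp JL^{-D_r}\asymp J^{4\eta'}$. The independent positive operators $J^{-1}\Pi_L^\perp+t^{-1}E_j$ therefore have norm at most $J^{-\eta'}$, and their expectations sum to at least $I$.

We use the matrix Chernoff inequality (Tropp, 2012, theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $a$ and expected sum at least $I$, their sum is at least $I/2$ except with probability $de^{-1/(8a)}$. Apply this after compressing to the range of $\Pi_{K'}$, where $K'=J^{1+3/r}$. By lemma 1(b),
$$\sum_j\|E_j-\Pi_{K'}E_j\Pi_{K'}\|=o(1).$$
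Also, $\Pi_L^\perp$ is the identity on the range of $\Pi_{K'}^\perp$. Thus, with probability tending to 1, $\Pi_L^\perp+t^{-1}\sum_jE_j\succeq I/4$. Conjugating by $W^{1/2}$ gives
$$I+\sum_jB_jB_j^*\succeq W/4.\tag{7}$$

Given $u$, set $v=(I+\sum_jB_jB_j^*)^{-1}u$ and $\theta_j=B_j^*v$. Then $u=v+\sum_jB_j\theta_j$, and by (7)
$$\|v\|^2+\sum_j\|\theta_j\|^2=\langle u,v\rangle\le4\langle u,W^{-1}u\rangle\le4L^{-2\alpha}\|u\|_{H^\alpha}^2.$$
By lemma 1(a), $B_j\theta_j=h_j(X_j)$ with $|h_j|_\beta\lesssim L^b(\log J)^{1/2}\|\theta_j\|$. Take real parts, and choose $r$ close to $\nu$ and $\eta'$ small. ∎

#### A.1.2. Part (b)

The field $Z$ lies in $H^{\alpha'}$ for every $\alpha'<\alpha$. Part (a) with $\beta=1$ therefore gives the upper bound, with $|h_j|_1\le J^{\nu+2}$.

For the lower bound, apply lemma 4 with $K=1$ and $M=\lceil J^{2A+2\alpha+4}\rceil$. Condition on the covariates and apply lemma 5 to $Z$, with $\alpha$ in place of $\nu$ and $g(x)=x$. This gives
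$$\operatorname{dist}(Z,V)\gtrsim J^{-\alpha/D-\alpha\eta}(\log J)^{-C}.$$
By (6), every sum allowed in (4) is within $2J^{-\alpha-1}\log J$ of $V$, which is negligible for small $\eta$. As $\eta$ is arbitrary, (4) follows. If $\nu<1$, take $M=\infty$ instead, so that (6) is not needed. ∎

### A.2. Proof of theorem 2

Apply lemma 4 with $K=1$, $M=\lceil J^{2A+2\nu+4}\rceil$ and a small $\eta'$. The space $V^{(j)}=\operatorname{ran}\Pi+\sum_{l\ne j}V_l$ is independent of $X_j$. It is contained in $V$, so the trace bound for $V$ gives the same bound for all the $V^{(j)}$ at once. Apply lemma 5 to $X_j$, conditionally on the other covariates, and take a union bound over $j$. With probability tending to 1,
$$\operatorname{dist}\{g(X_j),V^{(j)}\}\ge L^{-\nu}(\log J)^{-C}\tag{8}$$
for all $j$ and all $g$ with $|g|_\beta\le1$ and $\operatorname{sl}_j(g)\ge k_0/2$. Now use (6) as in A.1.2. ∎

The same argument proves (8) for any $K$ and $M$ bounded by powers of $J$.

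### A.3. Proof of theorem 3

#### A.3.1. Part (a)

Choose $r<\nu_0$ with $\kappa<r/2$. Condition on covariates that satisfy $\max_j\|X_j\|_{C^r}\le\log J$ and (8), with the $K$ and $M$ of Section 2 and a small $\eta'$. There are $O(J\log J)$ contrasts. All bounds below are uniform over $\mu$ and $\mathcal F(\delta)$.

Let $G=\mu+\sum_jf_j(X_j)+Z$. On each square of step 2, the additive part oscillates by at most $CJ\log J\,(n^{-1/2}\log n)^r=o(1)$. The field $Z$ is uniformly continuous. With probability tending to 1, every square contains at least $c\log^2n$ sites of the first half, and all the averages of measurement errors are $o(1)$. Hence $\|\hat G-G\|_\infty\le1$ with probability tending to 1.

On this event, condition on $Z$ and the first half of the sample. The variables $\phi(s_i)\{Y_i-\hat G(s_i)\}$ are independent, with mean $\langle\phi,G-\hat G\rangle$ and variance at most $1+\sigma^2$. By Chebyshev's inequality, each block average is within $Cn^{-1/2}\log n$ of its mean with probability at least $\frac34$. By Hoeffding's inequality, so is the median, except with probability $\exp(-\log^2n/8)$.

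Next, $\Pi_K\phi=0$, so the Gaussian variable $\langle\phi,Z\rangle$ has variance at most $CK^{-2\alpha-2}=C/n$ (or is zero if $Z=0$). A contrast for $j$ is orthogonal to $V_l$ for $l\ne j$. By (6), the other components contribute at most $2Jn^{-2}\log J$ to $\langle\phi,G\rangle$. A union bound shows that, with probability tending to 1,
$$|T(\phi)-\langle\phi,f_j(X_j)\rangle|\lesssim n^{-1/2}\log n\tag{9}$$
for every $j$ and every contrast for $j$. In particular, no inactive component is selected.

If $j\in S$, put $g=f_j/|f_j|_\beta$. By (2) and the choice of grid, $g(X_j)$ belongs to one of the sets (3). Since $N_j\subset V^{(j)}$, bound (8) gives $\|v\|\ge L^{-\nu}(\log J)^{-C}$ for that set. The least-norm element of a closed convex set satisfies $\langle v,w\rangle\ge\|v\|^2$ for every $w$ in the set. Also $|f_j|_\beta\ge\delta$. Therefore, for small $\eta'$,
$$\langle\phi,f_j(X_j)\rangle\ge\delta L^{-\nu}(\log J)^{-C}\ge n^{-1/2+\eta/2}.$$
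By (9), $j$ is selected. ∎

#### A.3.2. Part (b)

It suffices to find two members of $\mathcal F(\delta)$ with different active sets and Kullback–Leibler divergence $o_p(1)$. Pinsker's inequality then gives the result. Given the maps and the sites, the responses are Gaussian with covariance $\Sigma=\sigma^2I+\Sigma_Z$. There is one case for each term of (5).

*Case 1: $\delta\le n^{-1/2-\eta}J^{\nu/D}$.* Apply theorem 1(a) to $u=X_1$ and the other $J-1$ maps, with Sobolev index close to $\nu$. For any $\eta'>0$, with probability tending to 1,
$$\Big\|X_1-\sum_{j\ge2}h_j(X_j)\Big\|\le J^{-\nu/D+\eta'},\qquad\sum_{j\ge2}|h_j|_\beta\le J^{1/2+(b-\nu)/D+\eta'}.$$
For small $\eta'$ we have $\delta\sum_j|h_j|_\beta=o(J)$. This is immediate if $b=\nu$, and otherwise it follows from $\kappa(2b/D-1)\le1$. Put $a_j=\delta+3\delta|h_j|_\beta$ and compare
$$f_1(x)=\delta x,\quad f_j(x)=a_jx\qquad\text{with}\qquad f_1=0,\quad f_j(x)=a_jx+\delta h_j(x)\qquad(j\ge2).$$
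In both models, component $j\ge2$ has slope at least $\delta+2\delta|h_j|_\beta$ and seminorm at most $\delta+4\delta|h_j|_\beta$. So both satisfy (2). Since $\Sigma\succeq\sigma^2I$, their divergence, averaged over the sites, is at most
$$n\delta^2J^{-2\nu/D+2\eta'}/(2\sigma^2)=o(1).$$

*Case 2: $\alpha<\infty$ and $\delta\le n^{-1/2-\eta}K^\nu$.* Compare $f_1(x)=\delta x$ with $f_1=0$, all other components being zero. Split the difference of means into $\delta\Pi_KX_1$ and $\delta\Pi_K^\perp X_1$. The $\Sigma^{-1}$-norm of the first part, evaluated at the sites, is at most its Cameron–Martin norm for $Z$. For the second part use $\Sigma\succeq\sigma^2I$. The expected divergence is at most
$$C\delta^2\Big(\sum_{|k|\le K}[k]^{2\alpha-2\nu}+nK^{-2\nu}\Big)\lesssim\delta^2nK^{-2\nu}=o(1),$$
because $\nu<\alpha+1$ and $K^{2\alpha+2}=n$. ∎

Corollary 1 follows directly when $\kappa\le1/(2\beta)$. For larger $\kappa$, use case 1 on the first $\lfloor n^{1/(2\beta)}\rfloor$ covariates and set the other components to zero.

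## Appendix B: Proofs of lemmas

### B.1. Proof of lemma 1

Let $\Lambda=J^{\eta'}$ with $\eta'$ small. Define $A_1\theta=\theta X\,1(\|X\|_{C^r}\le\Lambda)$ for $\theta\in\mathbb C$. This map satisfies (a) and (b), and it gives (c) for $k$ in any fixed bounded set.

For $R\ge2$, put $m=R^{\min(r,1)}$. For $\theta\in L^2[-C_0m,C_0m]$ define
$$A_R\theta=1_{\mathcal G}\,f(X),\qquad f(x)=\chi(x)\int\theta(a)e^{iax}\,da.$$
The constant $C_0\ge1$, the smooth function $\chi$ and the event $\mathcal G$ are chosen below. The event will be invariant under translations of $X$, so $\mathbb EA_RA_R^*$ is diagonal. On $\mathcal G$ we shall have
$$\|X\|_{C^r}\le\Lambda,\qquad\operatorname{area}\{s:|X(s)-x|\le t\}\le\Lambda t\quad(x\in\operatorname{supp}\chi,\ t\ge1/J).\tag{10}$$
Part (a) follows from the Cauchy–Schwarz inequality.

*Proof of (b).* Let $N=\lceil r\rceil$. On $|y|\le N$, the function $y\mapsto m\{X(s+y/R)-X(s)\}$ has $C^r$ norm at most $C\Lambda$. The chain rule and the one-dimensional Sobolev inequality show that $F_s(y)=f\{X(s+y/R)\}$ satisfies
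$$\|F_s\|_{C^r}^2\lesssim\Lambda^C\sum_{l=0}^{N+1}m^{1-2l}\int_{|x-X(s)|\le C\Lambda/m}|f^{(l)}(x)|^2dx.$$
Integrate over $s$, using (10) and $\|f^{(l)}\|_{L^2(\mathbb R)}\lesssim m^l\|\theta\|$. This gives $\int\|F_s\|_{C^r}^2ds\lesssim\Lambda^C\|\theta\|^2$, which bounds $\|f(X)\|$. It also bounds the $N$th differences:
$$\|\Delta_h^Nf(X)\|\lesssim\Lambda^C(R|h|)^r\|\theta\|\qquad(|h|\le1/R).$$
The average of $\|\Delta_h^Nu\|^2$ over $|h|\le1/K$ is at least $c\|\Pi_K^\perp u\|^2$. This proves (b) for small $\eta'$.

*Proof of (c) when $\nu\le1$.* Take $\chi=1$ and let $\mathcal G$ be the event (10). By (G2), the conditional variance of $X(s_i)$ given $X(s_1),\dots,X(s_{i-1})$ is at least $c\min_{l<i}|s_i-s_l|^{2\nu}$. Since $|s|^{-\nu}$ is integrable, the usual moment calculation (Pitt, 1978) gives
$$\mathbb E[\operatorname{area}\{X\in I\}^p]\le C_p|I|^p$$
for every interval $I$ and every integer $p\ge1$. Apply Markov's inequality to $O(\Lambda J)$ intervals of length $1/J$, and use (G1). This shows that $\mathbb P(\mathcal G^c)$ decays faster than any power of $J$.

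Now
$$\mathbb Ee^{ia\{X(h)-X(0)\}}=\exp\Big[a^2\sum_l\lambda_l\{e_l(h)-1\}\Big].$$
Hence $\mathbb E|\langle e^{iaX},e_k\rangle|^2$ is the probability that a compound Poisson vector, with jump intensity $a^2\lambda_l$ at $l$, equals $k$.

Suppose that $|a|\le c|k|^r$. The sum of the jumps of length at most $|k|/2$ has second moment at most $Ca^2|k|^{2-2r}\le|k|^2/16$. So it has length less than $|k|/2$ with probability at least $\frac34$. The longer jumps have bounded total intensity. Requiring exactly one of them, which completes the sum to $k$, gives
$$\mathbb E|\langle e^{iaX},e_k\rangle|^2\gtrsim a^2|k|^{-2\nu-2}.$$
Integrate over $a$ and discard $\mathcal G^c$. For $R/2<|k|\le R$ we obtain $\mathbb E\|A_R^*e_k\|^2\gtrsim R^{3r-2\nu-2}=R^{-D_r}$.

*Proof of (c) when $\nu>1$.* Write $X=X_\xi=\xi\cdot\gamma+U$, where
$$\gamma(s)=(\cos2\pi s_1,\ \sin2\pi s_1,\ \cos2\pi s_2,\ \sin2\pi s_2)$$
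and $U$ contains the remaining frequencies. The Gaussian vector $\xi$ is independent of $U$. Let $\xi^\circ=(1,0,1,0)$ and $X^\circ=\xi^\circ\cdot\gamma$. The critical values of $X^\circ$ are $0$ and $\pm2$. Take $\chi\ge0$ supported in $[\frac12,\frac32]$, with $\chi(1)=1$.

For small constants $\iota'\ll\iota$, let $\mathcal G$ be the event that $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$ have lengths within $\iota$ of 1 and $\|U\|_{C^r}\le\iota'$. On $\mathcal G$, $X$ is bounded in $C^r$ and $|\nabla X|\ge c$ wherever $\frac14\le X\le\frac74$. This set is covered by a bounded number of squares, on each of which one partial derivative stays away from zero. So (10) holds.

Let $\omega$ be a smooth function that is positive on the open ball of radius $\iota$ about $\xi^\circ$ and zero elsewhere. By (G1), it suffices to prove that
$$|k|\int_0^{C_0|k|}\!\!\int\omega(\xi)\,|\langle\chi(X_\xi)e^{iaX_\xi},e_k\rangle|^2\,d\xi\,da\ge c\tag{11}$$
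for all large $|k|$, uniformly over deterministic $U$ with $\|U\|_{C^r}\le\iota'$. If this fails, the left side tends to zero along a sequence with $|k|\to\infty$. By compactness, we may assume that $k/|k|\to\vartheta$ and that $U$ converges in $C^1$.

Put $a=v|k|$, and expand the square as an integral over $s$ and $s'=s+y/|k|$. We have $|\gamma(s')-\gamma(s)|\asymp|s'-s|$. Integration by parts in $\xi$ therefore bounds the $\xi$-integral by $C(1+v|y|)^{-3}$. By dominated convergence, for each $v>0$, $|k|^2$ times the inner integral in (11) tends to
$$\int_{\mathbb T}\int_{\mathbb R^2}e^{-2\pi i\vartheta\cdot y}\int\omega(\xi)\chi^2\{X_\xi(s)\}e^{iv\nabla X_\xi(s)\cdot y}\,d\xi\,dy\,ds=\Big(\frac{2\pi}v\Big)^2\int_{\mathbb T}\varpi_s\Big(\frac{2\pi\vartheta}v\Big)ds.$$
Here $\varpi_s$ is the density of $\nabla X_\xi(s)$ under the measure $\omega(\xi)\chi^2\{X_\xi(s)\}d\xi$. Because $\gamma$ is an immersion, this density is smooth, and it is jointly continuous in $s$ and its argument.

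The regular closed curve $\{X^\circ=1\}$ contains a point $s_0$ at which $\nabla X^\circ$ has direction $\vartheta$. Some $\xi=\xi^\circ+O(\iota')$ satisfies $\nabla X_\xi(s_0)=\nabla X^\circ(s_0)$, so $\varpi_{s_0}\{\nabla X^\circ(s_0)\}>0$. The limit is therefore positive for $v$ near $2\pi/|\nabla X^\circ(s_0)|$. Choose $C_0$ larger than the maximum of $2\pi/|\nabla X^\circ|$ on the curve. Fatou's lemma then gives a contradiction, which proves (11). Taking $R/2<|k|\le R$ gives (c). ∎

### B.2. Proof of lemma 2

We omit the index $j$. The main difficulty is that the projection divides by the occupation density of $X$, which may be small near the extreme values.

#### B.2.1. The case $\nu\le1$

We reveal $X$ from coarse to fine scales and follow a conditional density, in the manner of stochastic localization (Eldan, 2013). Fix $k$ with $|k|$ large and $0<\eta'<\frac12$, and put $R_i=2^i|k|^{1-\eta'}$. Let $U_0=\Pi_{R_0}X$. During $t\in[i,i+1]$, let the Fourier coefficients with $R_i<|l|\le R_{i+1}$ enter $U_t$ as Brownian motions, so that $U_{i+1}=\Pi_{R_{i+1}}X$.

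The variance of $X(s)-U_t(s)$ is $\sigma_t^2\asymp R_i^{-2\nu}$. Let $\varphi_t$ be the $N(0,\sigma_t^2)$ density. For each $x$,
$$a_t(x)=\int e_k(s)\varphi_t\{x-U_t(s)\}ds,\qquad b_t(x)=\int\varphi_t\{x-U_t(s)\}ds$$
are martingales, bounded on finite time intervals, and $|a_t|\le b_t$.

Let $\tau=|k|^{-4}$. By Itô's formula, the drift of $|a_t|^2/(b_t+\tau)$ is $(b_t+\tau)^{-1}$ times the quadratic variation of $da_t-\{a_t/(b_t+\tau)\}db_t$. The covariance operator of $dU_t$ has norm at most $CR_i^{-2\nu-2}dt$. The drift rate is therefore at most
$$\frac{CR_i^{-2\nu-2}}{b_t+\tau}\int\varphi_t'\{x-U_t(s)\}^2ds\le CR_i^{-2\nu-2}\sup_s\frac{\varphi_t'^{\,2}}{\varphi_t}\{x-U_t(s)\}.$$
The integral of this supremum over $x$ is at most $C\sigma_t^{-3}(\|U_t\|_\infty+\sigma_t)$. By (G1), the interval $[i,i+1]$ adds at most $CR_i^{\nu-2}=CR_i^{-D}$ to $\mathbb E\int|a_t|^2/(b_t+\tau)\,dx$.

The initial value is negligible. Indeed, a derivative of $U_0/\sigma_0$ of order $l\ge1$ is Gaussian with variance at most $CR_0^{2l}\log R_0$. Integrating by parts $N$ times in $s$ gives
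$$\mathbb E\int|a_0|^2dx\lesssim\sigma_0^{-1}(R_0^2\log R_0/|k|^2)^N\lesssim\tau|k|^{-2}$$
for large $N$.

To remove $\tau$, use
$$\frac{|a|^2}b\le\frac{2|a|^2}{b+\tau}+(\tau b)^{1/2}\qquad(|a|\le b).$$
The expected integral of the last term is $O(\tau^{1/2})$, because $\mathbb Eb_t$ is the normal density of $X(0)$. Thus $\sup_t\mathbb E\int|a_t|^2/b_t\,dx\lesssim R_0^{-D}$.

For bounded continuous $f$, we have $|\int fa_t|^2\le\int|f|^2b_t\cdot\int|a_t|^2/b_t$. Letting $t\to\infty$ through the integers gives
$$\Big|\int e_kf(X)\Big|^2\le\|f(X)\|^2\liminf_t\int|a_t|^2/b_t.$$
Such $f(X)$ are dense among the square-integrable functions of $X$. By Fatou's lemma, for every $M\le\infty$,
$$p(k)\lesssim[k]^{-(1-\eta')D}.$$

This proves the claim for $M=\infty$. For finite $M$, we also have $\sum_kp(k)=M$. Splitting the sum at $|k|=K'=M^{2/\nu}$ gives
$$\sum_kp(k)^{2/D}\lesssim K'^{\,2\eta'}+MK'^{\,-(1-\eta')\nu}\lesssim M^{4\eta'/\nu}.$$

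#### B.2.2. The case $\nu>1$

Let $F(x)=\operatorname{area}\{X\le x\}$. Almost surely $F$ is continuous, because $\mathbb P\{X(s)=X(s')\}=0$ for $s\ne s'$. By stationarity, $F\{X(0)\}$ is uniform on $[0,1]$. The operator $\mathbb EP$ is convolution with the probability density
$$q(h)=M\,\mathbb P(0\text{ and }h\text{ lie in the same band})\le M.$$
Since $D=1$, the sum to be bounded is $\|q\|^2$. We show that it is at most a power of $\log M$.

Let $\Lambda=C(\log M)^{1/2}$. By (G1), we may restrict to the event $\|\nabla X\|_\infty\le\Lambda$, and also to $\|\Delta X\|_\infty\le\Lambda$ when $\nu>2$. This changes $q$ by at most 1. We use the isoperimetric inequality on $\mathbb T$: the perimeter $\ell(x)$ of $\{X\le x\}$ satisfies $\ell(x)^2\ge c\min\{F(x),1-F(x)\}$.

*Suppose that $\nu>2$.* We use an argument of Talenti (1976). Almost every $x$ is a regular value. For such $x$, the Cauchy–Schwarz inequality and the divergence theorem give
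$$\ell(x)^2\le\int_{X=x}|\nabla X|\int_{X=x}|\nabla X|^{-1}\le\Lambda\min(F,1-F)\int_{X=x}|\nabla X|^{-1}.$$
By the coarea formula, $X$ then varies by at most $C\Lambda/M$ on each band. Since $\operatorname{var}\{X(h)-X(0)\}\ge c|h|^2$, we get $q(h)\lesssim\min(M,\Lambda/|h|)$. Hence $\|q\|^2\lesssim\Lambda^2\log M$.

*Suppose that $1<\nu\le2$.* The two extreme bands contribute at most 2 to $q$. Group the other bands by the condition $t\le\min(i-1,M-i)/M<2t$, where $i$ is the index of the band and $t=1/M,2/M,4/M,\dots$. There are $O(\log M)$ groups. Let $q_t$ be the contribution of one group to $q$, so that $\int q_t\lesssim t$.

On a band of this group, $\ell(x)\gtrsim\rho:=t^{1/2}$. By the coarea formula, $X$ varies there by at most $C\Lambda/(M\rho)$. Let $d(X)$ be the smaller of the areas of $\{X\le X(0)\}$ and its complement. Then
$$q_t(h)\le M\,\mathbb P\{d(X)\le3t,\ |X(h)-X(0)|\le C\Lambda/(M\rho)\}.$$

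Let $\psi_h(s)=\rho^\nu\psi\{(s-h)/\rho\}$ if $|h|\ge\rho$. If $0<|h|<\rho$, multiply this function by $s\cdot h/(\rho|h|)$. In both cases $\psi_h$ has bounded $H^{\nu+1}$ norm, its support has area at most $t$, and
$$\psi_h(0)=0,\qquad\psi_h(h)=\rho^{\nu-1}\min(|h|,\rho).$$
Write $X=U+c\zeta\psi_h$ by (G2). Then $|d(X)-d(U)|\le t$. So $d(X)\le3t$ implies $d(U)\le4t$, and
$$\mathbb P\{d(U)\le4t\}\le\mathbb P\{d(X)\le5t\}\le10t.$$
Conditioning on $U$ and integrating over $\zeta$ gives
$$q_t(h)\lesssim\frac{t\Lambda}{\rho\,\psi_h(h)}=\frac{\Lambda\rho^{2-\nu}}{\min(|h|,\rho)}\le\frac\Lambda{\min(|h|,\rho)}.$$
Since $q_t\le M$, the integral of $q_t^2$ over $|h|<\rho$ is $O(\Lambda^2\log M)$. Over $|h|\ge\rho$ it is at most $(C\Lambda/\rho)\int q_t\lesssim\Lambda$. Summing $\|q_t\|$ over the groups completes the proof. ∎

### B.3. Proof of lemma 3

We may assume that the stated bound is finite. Define $\Phi:\bigoplus_jV_j\to L^2(\mathbb T)$ by $\Phi(v_1,\dots,v_J)=\Pi^\perp\sum_jv_j$. Then
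$$\Phi\Phi^*=\sum_j\Pi^\perp P_j\Pi^\perp,\qquad\Phi^*\Phi=I-D_0+D_1.$$
Here $D_0$ is block diagonal with blocks $P_j\Pi P_j$. The operator $D_1$ has zero diagonal blocks and off-diagonal blocks $P_j\Pi^\perp P_l$.

At most $4\operatorname{tr}D_0$ eigenvalues of $D_0$ exceed $\frac14$, and at most $16\|D_1\|_{\rm HS}^2$ eigenvalues of $D_1$ are below $-\frac14$. By the min–max principle, the spectral subspace of $\Phi^*\Phi$ for $(0,\frac12)$ has dimension at most the sum of these two numbers. The same is true for $\Phi\Phi^*$. If $Q'$ is the corresponding spectral projection of $\Phi\Phi^*$, then $P_{\operatorname{ran}\Phi}\preceq Q'+2\Phi\Phi^*$. Since $P_V=\Pi+P_{\operatorname{ran}\Phi}$, we can take $Q=\Pi+Q'$. ∎

### B.4. Proof of lemma 4

Let $p=J^{-1}\sum_jp_j$ and $\tau=J^{-1-\eta/2}$. Let $\Pi$ project onto the frequencies with $|k|\le K$ or $p(k)>\tau$. Take $\varrho=2/D$ for finite $M$, and $\varrho\in(2/D,2)$ close to $2/D$ for $M=\infty$. By lemma 2 and convexity,
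$$\Theta:=\tau^{-\varrho}\sum_kp(k)^\varrho\lesssim J^{2/D+3\eta/2}.$$

By stationarity, $\mathbb EP_j$ is diagonal in the Fourier basis, with entries $p_j(k)$. Using independence, $J\tau\le1$ and $1<\varrho\le2$, we obtain
$$\operatorname{rank}\Pi+\sum_j\mathbb E\operatorname{tr}(P_j\Pi)\lesssim K^2+\Theta,$$
$$\sum_{j\ne l}\mathbb E\|P_j\Pi^\perp P_l\|_{\rm HS}^2\le J^2\sum_{p(k)\le\tau}p(k)^2\le\Theta.$$
Also $\sum_j\Pi^\perp(\mathbb EP_j)\Pi^\perp\preceq J\tau I$. Lemma 3 now gives
$$\mathbb E\operatorname{tr}(P_VP_{\mathcal B_L})\lesssim K^2+\Theta+J\tau L^2\lesssim J^{-\eta/2}L^2.$$
Markov's inequality completes the proof. ∎

### B.5. Proof of lemma 5

Let $w_z$ be the normalized bumps that span $\mathcal B_L$. By (G2),
$$X=U+W,\qquad W=cL^{-\nu-1}\sum_z\zeta_zw_z.$$
Put $\Lambda=\log J$. Outside an event of probability $o(1/J)$, we have $\|X\|_{C^{\nu_0/2}}\le\Lambda$, $\|U\|_{C^{\nu_0/2}}\le\Lambda$ and $\max_z|\zeta_z|\le\Lambda$. In that case $\|W\|_\infty\lesssim\Lambda L^{-\nu}$. Since $g'$ is Hölder continuous, there is a $c'>0$ such that, for all $g$ with $|g|_\beta\le1$,
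$$\|g(X)-\mathcal L_g\|\le L^{-\nu-c'},\qquad\mathcal L_g=g(U)+cL^{-\nu-1}\sum_zg'\{U(z)\}\zeta_zw_z.\tag{12}$$
Moreover, after a constant is subtracted, every $g$ in the statement belongs to
$$\mathcal H_U=\{g:g(0)=0,\ |g|_\beta\le1,\ \max_s|g'\{U(s)\}|\ge c_0/2\}.$$

Condition only on a $U$ with $\|U\|_{C^{\nu_0/2}}\le\Lambda$, and fix $g\in\mathcal H_U$. There is a disc of radius $\Lambda^{-C}$ on which $|g'(U)|\ge c_0/4$. It contains $N\ge L^2\Lambda^{-C}$ of the points $z$.

On the span of the corresponding $w_z$, the compression of $P_V$ has at most $2J^{-\eta}L^2\le N/2$ eigenvalues above $\frac12$. The map
$$\zeta\mapsto(I-P_V)\sum_zg'\{U(z)\}\zeta_zw_z$$
therefore has at least $N/2$ singular values greater than $c_0/6$. Anderson's inequality and the lower tail bound for a $\chi^2$ variable give
$$\mathbb P\{\operatorname{dist}(\mathcal L_g,V)\le cL^{-\nu-1}N^{1/2}\mid U\}\le e^{-cN}.\tag{13}$$

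Since $\beta>\nu/2$, we can reduce $c'$ so that $(\nu+c')/\beta<2$. By the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, theorem 2.7.1), $\mathcal H_U$ contains an $L^{-\nu-c'}$-net, for the uniform norm on $[-\Lambda,\Lambda]$, whose log-cardinality is at most
$$\Lambda^CL^{(\nu+c')/\beta}=o(L^2\Lambda^{-C}).$$
Take a union bound in (13) over this net. Then use (12), and approximate a general $g$ by a member of the net. The errors total at most $2L^{-\nu-c'}$, which is negligible compared with $L^{-\nu}\Lambda^{-C}$. ∎
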